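\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm,mathtools,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bc}{\bm{c}}
\newcommand{\by}{\bm{y}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bnu}{\bm{\nu}}

\begin{document}
\title{On Generalization from a Single Signal for\\ Deep Compound Gaussian Neural Networks}
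\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unrolled deep neural networks built on a compound Gaussian prior reconstruct images well after training on very few examples. Their known generalization bounds, however, need a number of examples that grows with the network size. In this paper, we show that one training signal is enough when signals consist of $n$ independent compound Gaussian blocks with an unknown common law. We add the measurement of a sparse random probe to the measurement being inverted and train the network on labels computed from the probe. The resulting loss tracks the true squared error, null space included, uniformly over the hypothesis class. This holds for every sensing matrix and every independent noise, without any stability assumption on the network. For a class with bounded outputs and metric entropy $k$, the deviation is $\mathcal{O}((k/n)^{1/3})$ up to logarithms. If $k=o(\sqrt n)$, the trained network is asymptotically as accurate as one tuned on the ground truth of the test signal, and the threshold $\sqrt n$ is sharp. After pretraining on synthetic data, one signal also suffices to match the best fixed network in a class of any size.
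\end{abstract}

\section*{Nomenclature}
\noindent\begin{tabular}{ll}
$\bv$ & $=(v_1,\ldots,v_n)\in\RR^{nb}$, a vector of $n$ blocks $v_i\in\RR^b$.\\
$|\cdot|$ & Euclidean norm of a block.\\
$\norm{\cdot}_2$ & Euclidean norm of a full vector, or spectral norm of a matrix.\\
$\norm{\cdot}_1$ & $L^1$ norm of a function, or total variation norm of a (vector) measure.\\
$\rho_B$ & Projection of $\RR^b$ onto the ball $\{|x|\le B\}$.\\
$f_B$ & The map $f$ followed by $\rho_B$ on every block.\\
$\widehat{w}(t)$ & $=\int e^{i\ip{t}{x}}w(x)\,dx$. For a probability law $p$ we write $\varphi_p=\widehat p$.\\
$xp$ & The vector measure $x\,p(dx)$.\\
$\phi_\Sigma$ & Density of $\mathcal{N}(0,\Sigma)$.\\
$N(V)$ & Least number of Euclidean unit balls that cover $V$.\\
$C$, $C_p$ & Constants depending only on $(b,\kappa)$, respectively on $(b,\kappa,p)$.
\end{tabular}

\section{Introduction}

\IEEEPARstart{G}{round} truth is scarce in tomography, radar, and magnetic resonance imaging. This is a main reason to build prior knowledge into a deep neural network (DNN) by algorithm unrolling~\cite{lista}. Two unrolled DNNs based on a compound Gaussian (CG) prior, CG-Net~\cite{cgnet} and DR-CG-Net~\cite{drcgnet}, show their largest empirical advantage when the training set is small.

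Lyons, Raj, and Cheney~\cite{source} proved a generalization error bound (GEB) for these networks. Like the GEBs for other unrolled DNNs~\cite{schnoor,chou}, it treats each training signal as one sample, so it is informative only when the number of signals exceeds a power of the network size. They left open whether any guarantee holds for small training sets.

A large signal contains many coefficients, and one may hope that each counts as a sample. The difficulty is that the sensing matrix and the network couple all coefficients. The loss on one signal then need not be close to its mean, however large the signal is. We avoid this difficulty by estimating the error on the very signal being reconstructed. Specifically, for signals made of $n$ independent CG blocks, we:
\begin{enumerate}
\item Construct, from one measurement and one training signal, a loss that approximates the full reconstruction error uniformly over an arbitrary hypothesis class (Theorem~\ref{thm:geb}).
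\item Prove that minimizing this loss matches the hypothesis chosen with the ground truth of the test signal, whenever the class has metric entropy $o(\sqrt n)$ (Theorem~\ref{thm:oracle} and Corollary~\ref{cor:threshold}).
\item Remove all dependence on network size when the comparison is with the best fixed network (Theorem~\ref{thm:anysize}).
\item Prove that the threshold $\sqrt n$ is sharp, and that neither the training signal, nor the use of the test measurement, nor the CG assumption can be dropped (Theorem~\ref{thm:lower}).
\end{enumerate}

Our loss is informed by Stein's unbiased risk estimate~\cite{stein}, its Monte Carlo form~\cite{ramani}, and the recorruption methods of~\cite{noisier,r2r,gr2r}, from which we take the idea of adding a known perturbation and using it as a label. Those methods rely on the law of the noise. For a rank-deficient operator they see only the measured part of the error~\cite{eldar,gr2r}, and the null space is usually reached through several operators or a group invariance~\cite{survey}. We instead perturb the signal and rely on its law. The convolution form of Stein's identity that we use is known for noise distributions~\cite{averkamp,raphan}. It is tied to quasi-infinite divisibility, which has been established for certain Gaussian variance mixtures~\cite{lindner,berger}. What we add is an approximate identity with a bound that is uniform over CG laws, and a uniform deviation bound on a single measurement.

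The closest work on learning from one example is that of London, Huang, and Getoor~\cite{london}. Their bounds decay with the size of a structured example, but they require the predictor to be stable in its input. For i.i.d.\ signal entries, Karan et al.~\cite{karan} train unrolled message passing for Gaussian matrices from polynomially many signals. Empirical Bayes methods~\cite{fan23,fan26} learn an i.i.d.\ prior with no training signal, under Gaussian noise and conditions on the matrix, and lead to guarantees for the posterior mean. Our results concern arbitrary reconstruction maps, matrices, and noise laws.

\subsection{Generalization Error}

We observe
\begin{equation}\label{eq:model}
\by=A\bc+\bnu,\qquad A\in\RR^{m\times nb},
\end{equation}
and the \textbf{error} of a reconstruction $\bv$ is $\cE(\bv)=\frac1n\norm{\bv-\bc}_2^2$. A \textbf{hypothesis class} $\cH$ is a set of measurable maps $f:\RR^m\to\RR^{nb}$. The \textbf{actual loss} of $f$ and the \textbf{oracle loss} of $\cH$ are
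\[
\cL(f)=\E\,\cE(f(\by)),\qquad \cL^*(\cH)=\E\inf_{f\in\cH}\cE(f(\by)).
\]
Supervised training on unlimited data attains $\inf_{f}\cL(f)$. The oracle picks its hypothesis after seeing $\bc$, so $\cL^*(\cH)\le\inf_f\cL(f)$ is a stronger benchmark.

Our training data will be a single input $\by^+$ and a single label vector $\widetilde{\bc}$, both computed without access to $\bc$. For a clipping level $B$, the \textbf{probe loss} is
\[
\cL_{\bxi}(f)=\tfrac1n\norm{f_B(\by^+)-\widetilde{\bc}}_2^2-\tfrac1n\norm{\widetilde{\bc}}_2^2 .
\]
It is meant to equal the error up to the term $\frac1n\norm{\bc}_2^2$. This term does not depend on $f$, and the energy of the training signal estimates it consistently. The \textbf{generalization error} is therefore
\begin{equation}\label{eq:ge}
\textnormal{GE}=\sup_{f\in\cH}\Big|\cL_{\bxi}(f)+\tfrac1n\norm{\bc}_2^2-\cE(f_B(\by^+))\Big|
=\frac2n\sup_{f\in\cH}\big|\ip{f_B(\by^+)}{\widetilde{\bc}-\bc}\big| .
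\end{equation}

\section{Probe-Trained Compound Gaussian Network}

A CG vector has the form $z\odot u$, where $u\sim\mathcal{N}(0,\Sigma_u)$ is independent of the scale variable $z$~\cite{wainwright}. Given $z$, it is Gaussian with covariance $\Sigma=\textnormal{Diag}(z)\Sigma_u\textnormal{Diag}(z)$. Fix a block size $b\ge1$ and a number $\kappa\ge1$. Let $\mathcal{K}$ be the set of positive semidefinite $b\times b$ matrices with $\lambda_{\max}\le\kappa\lambda_{\min}$, which includes $0$, and put
\[
\cG=\big\{\text{mixtures of }\mathcal{N}(0,\Sigma)\text{ over a random }\Sigma\in\mathcal{K}\text{ with }\E\,\textnormal{tr}\,\Sigma\le1\big\}.
\]
For $b=1$ the condition on $\kappa$ is empty. Thus, after normalization, $\cG$ contains every scalar CG law of finite variance, including exactly sparse laws and the log-normal scale prior of CG-Net. For $b>1$ it contains patches with correlated $u$ and arbitrarily dependent scales of bounded ratio, such as the common-multiplier model of~\cite{portilla}.

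\subsection{Training Algorithm}

The algorithm has three parameters: an expected number of probes $1\le r\le n$, a range $2\le R\le n$, and a clipping level $B\ge1$. Throughout, $n\ge3$ and $\ell=\ln(eR)$.

A probe has a uniform direction and a truncated Cauchy length. Its density is
\begin{equation}\label{eq:mu}
\mu(x)=Z^{-1}\,\frac{|x|^{1-b}}{1+|x|^2}\,\mathbf{1}\{1/R\le|x|\le R\},
\end{equation}
where $C^{-1}\le Z\le C$. For $q\in\cG$ the characteristic function $\varphi_q$ is positive, and we define a kernel $w_q:\RR^b\to\RR^b$ by
\begin{equation}\label{eq:w}
\widehat{w}_q=-i\,\nabla\ln(\varphi_q+1/R).
\end{equation}
Proposition~\ref{prop:kernel} shows that $w_q$ is an integrable function. Laws are compared in the energy distance~\cite{szekely},
\[
\eta(p,q)^2=\int_{\RR^b}|\varphi_p(t)-\varphi_q(t)|^2\,|t|^{-b-1}dt .
\]

\begin{algorithm}[ht]
\caption{Probe Training}\label{alg}
\begin{algorithmic}[1]
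\REQUIRE Measurement $\by$, matrix $A$, one training signal $\overline{\bc}$, class $\cH$.
\STATE Let $\overline p$ be the empirical law of the blocks of $\overline{\bc}$. Choose $q\in\cG$ minimizing $\eta(\overline p,q)$ to within $n^{-1/2}$.
\STATE Draw independent $s_i\sim\textnormal{Bernoulli}(r/n)$ and $\zeta_i\sim\mu$ for $i=1,\ldots,n$.
\STATE Set the probe $\xi_i=s_i\zeta_i$ and the label $\widetilde c_i=\frac nr\,s_i\,w_q(\zeta_i)/\mu(\zeta_i)$.
\STATE Set $\by^+=\by+A\bxi$.
\STATE Choose $\widehat f\in\cH$ minimizing $\cL_{\bxi}$ to within $1/n$.
\ENSURE $\widehat{\bc}=\widehat f_B(\by^+)$.
\end{algorithmic}
\end{algorithm}

The idea behind Algorithm~\ref{alg} is as follows. By linearity, $\by^+$ is a measurement of $\bc^+=\bc+\bxi$. Given $\bc^+$ and $\bnu$, the output of every network is fixed, while the labels remain independent across blocks. The kernel is chosen so that $\E[\widetilde c_i\mid c_i^+]\approx c_i^+$. The probes thus act as a validation set of about $r$ independent samples, however strongly $A$ and $f$ couple the blocks.

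\subsection{Realizations}

The networks of~\cite{source} have $K$ layers. With $A_{\bz}=A\,\textnormal{Diag}(\bz)$, each layer performs $J$ updates of a scale estimate $\bz$, projected onto $[0,z_\infty]^{nb}$, and then the Tikhonov step
\[
\bu=(A_{\bz}^TA_{\bz}+P_u^{-1})^{-1}A_{\bz}^T\by .
\]
The initial scale estimate lies in the same box and has no parameters. The output is the projection of $\bz\odot\bu$ onto a ball.

\subsubsection{CG-Net} The scale update is a gradient step with a learned preconditioning matrix, so the number of parameters grows with $n$.

\subsubsection{DR-CG-Net} The scale update is $\bz-\vartheta\,\Pi(A_{\bu}^T(A_{\bu}\bz-\by))+\mathcal{V}(\bz)$. Here $\vartheta$ is a learned step size, $\Pi$ projects onto a fixed ball, and $\mathcal{V}$ is a convolutional ReLU network with $L_c$ layers. We call $S=KJL_c$ the network size.

\section{Generalization Error Bounds}

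Section~\ref{sec:assume} states our assumptions. Sections~\ref{sec:single} to~\ref{sec:anysize} give the upper bounds, Section~\ref{sec:dr} applies them to DR-CG-Net, and Section~\ref{sec:lower} gives the lower bounds. The theorems are proved in the appendices, using the results of Section~\ref{sec:stein}.

\subsection{Signal and Complexity Assumptions}\label{sec:assume}

\begin{assumption}\label{as:signal}
The blocks of $\bc$ and $\overline{\bc}$ are i.i.d.\ with an unknown law $p\in\cG$ that is not the point mass at $0$. The noise $\bnu$ is independent of $(\bc,\overline{\bc})$.
\end{assumption}

Nothing is assumed about $m$, $A$, or the law of $\bnu$, and Algorithm~\ref{alg} does not use that law.

\begin{assumption}\label{as:class}
The class $\cH$ is countable or depends continuously on a finite-dimensional parameter. For all admissible $r$ and $R$,
\[
1+\E\ln N\big(\{f(\by^+):f\in\cH\}\big)\le k .
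\]
\end{assumption}

The first condition only ensures measurability. For the same purpose, $q$ is chosen from a countable $\eta$-dense subset of $\cG$. Any finite class satisfies Assumption~\ref{as:class} with $k=1+\ln|\cH|$, even if its members are discontinuous.

\subsection{A Single Measurement}\label{sec:single}

\begin{theorem}[Generalization Error Bound for Probe Training]\label{thm:geb}
If Assumptions~\ref{as:signal} and~\ref{as:class} hold, then
\[
\E\,\textnormal{GE}\le C\varepsilon,\qquad
\varepsilon=B\,\ell^{\,b+3}\left(\sqrt{\frac kr}+\frac rn+\frac1R\right).
\]
\end{theorem}

For $k\le n$, the choice $r=k^{1/3}n^{2/3}$ and $R=2(n/k)^{1/3}$ gives
\begin{equation}\label{eq:cuberoot}
\E\,\textnormal{GE}\le CB\,(k/n)^{1/3}(\ln n)^{b+3}.
\end{equation}
The constant is the same for all $p\in\cG$. No norm or condition number of $A$ appears.

\subsection{The Ground-Truth Oracle}

Theorem~\ref{thm:geb} concerns reconstructions from $\by^+$, whereas the oracle works with the untouched measurement $\by$. The next theorem accounts for the cost of probing. Let $\chi^2=\chi^2(p*\mu\,\|\,p)$ be the chi-square divergence, which is finite by Lemma~\ref{lem:visible}.

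\begin{theorem}[Oracle Inequality]\label{thm:oracle}
If Assumptions~\ref{as:signal} and~\ref{as:class} hold, then
\[
\E\,\cE(\widehat{\bc})\le\cL^*(\cH)+C(\varepsilon+\Delta)+\E(|c_1|-B)_+^2
\]
in each of the following cases:
\begin{enumerate}
\item $r\chi\le\sqrt n$ and $\Delta=B^2r\chi/\sqrt n$;
\item $\norm{f(\by'+A\bv)-f(\by')}_2\le\tau\norm{\bv}_2$ for all $f\in\cH$, $\by'$, and $\bv$, and $\Delta=B\tau\sqrt{Rr/n}$.
\end{enumerate}
\end{theorem}

Case 2 shows that uniformly stable classes can be trained whenever $k=o(n)$. Case 1 needs no stability, because far fewer than $\sqrt n/\chi$ probes cannot be detected by any network. It yields our main result.

\begin{corollary}\label{cor:threshold}
Fix $p$, and let $A$, the noise law, and $\cH$ vary arbitrarily with $n$ subject to Assumptions~\ref{as:signal} and~\ref{as:class}. Suppose that $\theta=k/\sqrt n\to0$. With $r=\sqrt{n\theta}$, $R=2+\ln^{1/3}(1/\theta)$, and $B=\sqrt R$,
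\[
\E\,\cE(\widehat{\bc})\le\cL^*(\cH)+o(1),
\]
where the $o(1)$ term depends only on $b$, $\kappa$, $p$, and $\theta$.
\end{corollary}
\begin{proof}
We have $\sqrt{k/r}=\theta^{1/4}$, $r/n\le\sqrt\theta$, and $B\ell^{b+3}/R\to0$, so $\varepsilon\to0$. By Lemma~\ref{lem:visible}, $B^2r\chi/\sqrt n\le R\sqrt\theta\,e^{C_pR^2}\to0$, so case 1 of Theorem~\ref{thm:oracle} applies. The clipping term vanishes because $B\to\infty$.
\end{proof}

This tuning does not depend on $p$, and the rate it gives is only logarithmic. Heavy tails allow more. Suppose $p$ has a density comparable to $(1+|x|)^{-a}$ with $a>b+2$, as Student laws do. Then $p*\mu\le C_pR^ap$, so $\chi^2\le C_pR^a$, and the clipping term is at most $C_pB^{b+2-a}$. Taking $R=B^2$ to be a small power of $1/\theta$ bounds the excess error by a positive power of $\theta$.

\subsection{Networks of Any Size}\label{sec:anysize}

Large networks violate $k=o(\sqrt n)$. If the noise can be simulated, most of the training can instead be done on synthetic CG signals. Algorithm~\ref{alg} then only selects among the pretrained networks.

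\begin{theorem}[Size-Free Bound]\label{thm:anysize}
Let Assumption~\ref{as:signal} hold for a fixed $p$ with $\E\big[\,|\ln\norm{\Sigma}_2|^3;\,\Sigma\ne0\big]<\infty$. Let $A$, the noise law, and $\cH$ vary arbitrarily with $n$, with no restriction on $\cH$. There is a subset $\cH'\subset\cH$ with $1+\ln|\cH'|\le k=Cn^{2/5}$, constructed without any data and without knowledge of $p$, such that Algorithm~\ref{alg} run on $\cH'$ with the tuning of Corollary~\ref{cor:threshold} satisfies
\[
\E\,\cE(\widehat{\bc})\le\inf_{f\in\cH}\cL(f)+o(1).
\]
The $o(1)$ term depends only on $b$, $\kappa$, $p$, and $n$.
\end{theorem}

Theorem~\ref{thm:anysize} applies to CG-Net and DR-CG-Net of any depth and width, with unconstrained weights. For them, one training signal is asymptotically as good as infinitely many.

\subsection{DR-CG-Net}\label{sec:dr}

A DR-CG-Net of moderate size needs no pretraining.

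\begin{corollary}\label{cor:dr}
Let Assumption~\ref{as:signal} hold and let $\norm{A}_2+\E\norm{\bnu}_2\le n^{\mathcal{O}(1)}$. Let $\cH$ be the DR-CG-Net class of size $S\le\sqrt n$ with $P_u=I_n\otimes P$. Suppose that the channel counts, kernel sizes, kernel entries, step sizes, $z_\infty$, $\norm{P}_2$, and $\norm{P^{-1}}_2$ are $\mathcal{O}(1)$. Then Assumption~\ref{as:class} holds with $k=\mathcal{O}(S^2\ln n)$. Hence, for $r=(Sn)^{2/3}$ and $R=2(n/S^2)^{1/3}$,
\[
\E\,\textnormal{GE}=\mathcal{O}\big(B\,(S^2/n)^{1/3}(\ln n)^{b+4}\big),
\]
and Corollary~\ref{cor:threshold} applies whenever $S=o(n^{1/4}/\sqrt{\ln n})$.
\end{corollary}
\begin{proof}
We use a coarse form of the Lipschitz argument in~\cite{source}. Put $\Gamma=n+\norm{A}_2+\norm{\by^+}_2$. All scale estimates lie in $[0,z_\infty]^{nb}$, and $\norm{(A_{\bz}^TA_{\bz}+P_u^{-1})^{-1}}_2\le\norm{P}_2$. With the identity $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$, this shows that the Tikhonov step has norm and Lipschitz constant in $(\bz,P)$ at most $\Gamma^{\mathcal{O}(1)}$. The gradient term is a cubic polynomial in $(\bz,\bu)$, so it obeys the same bounds on this region. Each $\mathcal{V}$ is $\Gamma^{\mathcal{O}(L_c)}$-Lipschitz in its input and weights, and projections are $1$-Lipschitz.

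By composition, the output is $\Gamma^{\mathcal{O}(S)}$-Lipschitz in $\mathcal{O}(S)$ bounded parameters. A grid on these parameters gives $\ln N=\mathcal{O}(S^2\ln\Gamma)$. Finally $\E\ln\Gamma\le\ln\E\Gamma=\mathcal{O}(\ln n)$, and we apply Theorem~\ref{thm:geb}.
\end{proof}

\textbf{Observation:} The bound of~\cite{source} for DR-CG-Net is distribution-free and scales as $\sqrt{S^3/N_s}$, up to logarithms, for $N_s$ training signals. Under the CG model and with probe training, $N_s=1$ suffices, and the signal dimension takes over the role of the sample size.

\subsection{Lower Bounds}\label{sec:lower}

\begin{theorem}[Sharpness]\label{thm:lower}
In parts 1 and 2, $g$ ranges over all estimators, including those that know $p$ and the noise law.
\begin{enumerate}
\item \textnormal{(The threshold.)} Let $b=1$, $p=\mathcal{N}(0,1)$, $A=I$, and $a>0$. There are noise laws and classes with $\ln|\cH|\le a\sqrt n$ such that $\liminf_n\,[\inf_g\cL(g)-\cL^*(\cH)]>0$.
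\item \textnormal{(The prior.)} Let $b=1$ and $A=I$. Let $p$ be a symmetric law of finite variance with $\varphi_p(t_0)=0\ne\varphi_p'(t_0)$ for some $t_0>0$. For every $n$ there are a noise law and a class with $|\cH|=2$ such that $\inf_g\cL(g)\ge\cL^*(\cH)+\varphi_p'(t_0)^2/4$.
\item \textnormal{(The training signal.)} Let $b=2$ and $\kappa=3$. For every $n$ there are a matrix $A$, two laws in $\cG$, and two linear hypotheses such that, with $\bnu=0$, every estimator $g$ that uses only $\by$ has $\cL(g)\ge\min_{\cH}\cL+1/8$ under one of the laws.
\item \textnormal{(The test measurement.)} Fix $N_s$. For large $n$ there are two laws in $\cG$ and two hypotheses such that, with $A=I$ and $\bnu=0$, every $\widehat f\in\cH$ chosen from $N_s$ training signals alone has $\E\cL(\widehat f)\ge\min_{\cH}\cL+c_0/\sqrt{N_s}$ under one of the laws. Here $c_0>0$ is an absolute constant.
\end{enumerate}
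\end{theorem}

Part 2 applies, for example, to the uniform law on an interval and to random signs. It shows why the positivity of $\varphi_p$ for CG laws matters.

\section{Stein Property of Compound Gaussian Laws}\label{sec:stein}

The labels would be nearly unbiased if $w*p=xp$. For a Laplace law with rate $a$, this holds with $w(x)=\textnormal{sign}(x)e^{-a|x|}$. For a general CG law, and already for the Gaussian, there is no integrable solution. In this section, we show that an error of about $1/R$ can always be achieved at a cost polylogarithmic in $R$.

Write $g_p=\ln(\varphi_p+1/R)-\ln(1+1/R)$. Fix a smooth radial function $\psi$ that vanishes outside $U=\{1/2<|t|<2\}$ and satisfies $\sum_{j\in\mathbb{Z}}\psi(2^{-j}t)=1$ for $t\ne0$.

\subsection{Properties of the Characteristic Function}

\begin{lemma}\label{lem:symbol}
Let $p\in\cG$ and $t\ne0$, and let $\alpha$ be a multi-index of order $a\le4b+4$. Then
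\[
|t|^a|\partial^\alpha(1-\varphi_p)(t)|\le C\min(1,|t|^2),\qquad
|t|^a|\partial^\alpha g_p(t)|\le C\ell^{\max(a,1)}\min(1,|t|^2).
\]
\end{lemma}
\begin{proof}
Let $Q=t^T\Sigma t/2$, so that $\varphi_p(t)=\E e^{-Q}$ and $\E Q\le|t|^2/2$. Then $0\le1-\varphi_p\le\min(1,|t|^2/2)$ and $|g_p|\le\ln(1+R)\le\ell$. Also $\varphi_p\ge1/2$ for $|t|\le1$. This settles $a=0$.

Let $a\ge1$. The derivative $\partial^\alpha e^{-Q}$ is $e^{-Q}$ times a linear combination of products of $i$ entries of $\Sigma t$ and $j$ entries of $\Sigma$, with $i+2j=a$. After multiplication by $|t|^a$, such a product is at most $(\norm{\Sigma}_2|t|^2)^{i+j}\le(2\kappa Q)^{i+j}$. Hence
\begin{equation}\label{eq:Q}
|t|^a|\partial^\alpha e^{-Q}|\le C(Q+Q^a)e^{-Q}\le C\min(1,Q).
\end{equation}
This justifies differentiating under the expectation and proves the first bound.

The middle term of (\ref{eq:Q}) is at most $C\ell^ae^{-Q}$ if $Q\le2\ell$, and at most $Ce^{-Q/2}\le C/R$ otherwise. Therefore
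\begin{equation}\label{eq:relative}
|t|^a|\partial^\alpha\varphi_p|\le C\ell^a(\varphi_p+1/R).
\end{equation}
Now $\partial^\alpha g_p$ is a linear combination of products of the ratios $\partial^{\alpha_j}\varphi_p/(\varphi_p+1/R)$, with $\alpha_j\ne0$ and $\sum_j\alpha_j=\alpha$. For $|t|\ge1$ we bound each ratio by (\ref{eq:relative}). For $|t|\le1$ we use the first bound and $\varphi_p\ge1/2$.
\end{proof}

\subsection{The Kernel}

\begin{prop}\label{prop:kernel}
For every $p\in\cG$, equation (\ref{eq:w}) defines an integrable function $w_p$, and
\[
|w_p(x)|\le C\ell^{\,b+3}\frac{|x|^{1-b}}{1+|x|^2},\qquad xp=w_p*p+w_p/R .
\]
\end{prop}
\begin{proof}
We use the standard dyadic estimate for Fourier multipliers~\cite{harmonic}. Let $h_j$ be the Schwartz function with $\widehat h_j=g_p\,\psi(2^{-j}\cdot)$. It is real because $\widehat h_j$ is real and even. By Lemma~\ref{lem:symbol}, the derivatives of $g_p(2^j\cdot)\psi$ up to order $b+3$ are at most $C\ell^{b+3}\min(1,4^j)$. Integration by parts gives
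\[
|h_j(x)|\le C\ell^{b+3}\min(1,4^j)\,2^{jb}(1+2^j|x|)^{-b-3}.
\]
For $d\in\{b,b+2\}$, splitting the sum at $2^j|x|=1$ shows that $\sum_j2^{jd}(1+2^j|x|)^{-b-3}\le C|x|^{-d}$. Hence
\[
\sum_j|x|\,|h_j(x)|\le C\ell^{b+3}|x|^{1-b}\min(1,|x|^{-2}),
\]
which is integrable. Put $w_p(x)=\sum_jx\,h_j(x)$. By dominated convergence, $\widehat w_p=-i\sum_j\nabla\widehat h_j=-i\nabla g_p$ away from $0$, and so everywhere by continuity. Finally, the transform of $xp$ is $-i\nabla\varphi_p=(\varphi_p+1/R)\,\widehat w_p$.
\end{proof}

The bound has the same shape as (\ref{eq:mu}). This is why one probe law serves for all of $\cG$.

\subsection{Stability of the Kernel}

Next, we show that the kernel of a nearby law is good enough. We only estimate the defect in the identity, which is far more stable than the kernel itself.

\begin{prop}\label{prop:stable}
For $p,q\in\cG$,
\[
\norm{w_q*p-xp}_1\le C\ell^{\,b+3}\big(1/R+\eta(p,q)^{2/3}\big).
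\]
\end{prop}
\begin{proof}
By Proposition~\ref{prop:kernel}, $w_q*p-xp=v-w_q/R$, where $v=w_q*(p-q)-x(p-q)$ is an integrable function. It suffices to bound $\norm{v}_1$, and we may assume $\eta=\eta(p,q)>0$.

Let $D=\varphi_p-\varphi_q$ and $D_j=D(2^j\cdot)$, and define $v_j$ by $\widehat v_j=\widehat v\,\psi(2^{-j}\cdot)$. Since $\widehat v=-i(D\nabla g_q-\nabla D)$,
\[
\widehat v(2^j\cdot)=-i\,2^{-j}\big(D_j\nabla[g_q(2^j\cdot)]-\nabla D_j\big).
\]
Dilating a Fourier transform does not change the $L^1$ norm of the function. So (\ref{eq:sobolev}) and Lemma~\ref{lem:symbol} give
\[
\norm{v_j}_1\le C\ell^{b+1}2^{-j}\norm{D_j}_{H^{b+1}(U)} .
\]
The definition of $\eta$ gives $\norm{D_j}_{L^2(U)}\le C2^{j/2}\eta$, and Lemma~\ref{lem:symbol} gives $\norm{D_j}_{H^{4b+4}(U)}\le C4^j$. Using the second estimate alone, or both in (\ref{eq:interp}),
\[
\norm{v_j}_1\le C\ell^{b+1}\min\big(2^j,\ \eta^{3/4}2^{-j/8}\big).
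\]
Splitting the sum at $2^j=\eta^{2/3}$ yields $\sum_j\norm{v_j}_1\le C\ell^{b+1}\eta^{2/3}$. The series $\sum_jv_j$ has the same transform as $v$ away from $0$, so it equals $v$.
\end{proof}

\subsection{Visibility of the Probes}

\begin{lemma}\label{lem:visible}
If $p\in\cG$ is not the point mass at $0$, then $\chi^2(p*\mu\,\|\,p)\le e^{C_pR^2}$.
\end{lemma}
\begin{proof}
Choose $a>0$ with $\PP(aI\preceq\Sigma\preceq a^{-1}I)>0$. The absolutely continuous part of $p$ then has a density $p_{\textnormal{ac}}\ge C_p^{-1}e^{-|x|^2/(2a)}$. Write $p=p_0+p_1$, where $p_0$ is the part of the mixture on the event $F=\{\norm{\Sigma}_2\le a/4\}$. Since $p*\mu$ has a density and $p_1\le p_{\textnormal{ac}}$,
\[
1+\chi^2\le2\int\frac{(p_1*\mu)^2}{p_1}+2\int\frac{(p_0*\mu)^2}{p_{\textnormal{ac}}}.
\]
Let $\zeta\sim\mu$ be independent of $(\Sigma,c_1)$. On $F^c$ we have $\Sigma\succeq aI/(4\kappa)$. By Cauchy--Schwarz, the first integral is at most
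\[
\E\Big[\int\frac{\phi_\Sigma(x-\zeta)^2}{\phi_\Sigma(x)}dx;\,F^c\Big]=\E\big[e^{\zeta^T\Sigma^{-1}\zeta};\,F^c\big]\le e^{4\kappa R^2/a}.
\]
As $p_0*\mu\le\sup\mu\le CR^{b-1}$, the second integral is at most
\[
C_pR^{b-1}\,\E\big[e^{|c_1+\zeta|^2/(2a)};F\big]\le C_pR^{b-1}e^{R^2/a}\,\E\big[e^{|c_1|^2/a};F\big]\le C_pR^{b-1}e^{R^2/a}\,2^{b/2}.\qedhere
\]
\end{proof}

\section{Conclusion and Future Work}

For signals with independent compound Gaussian blocks, we answered the small-sample question of~\cite{source}. One training signal gives a uniform estimate of the true reconstruction error on the measurement at hand, for any sensing matrix and noise. A class of metric entropy $o(\sqrt n)$ can then be trained as well as with the ground truth. A class of any size can be trained as well as with unlimited data, provided the noise can be simulated.

The results have limits. They concern probe training, and Theorem~\ref{thm:lower} shows that they cannot hold in this generality for ordinary training. They are statistical: we do not analyze the minimization of the probe loss, and the pretrained list in Theorem~\ref{thm:anysize} is very large. The constants grow with the block size, and for light-tailed priors the rate in Corollary~\ref{cor:threshold} is slow. Our example for the threshold uses non-Gaussian noise, so the exact threshold under white Gaussian noise remains open. The most useful extension would be to scale variables that are dependent across blocks.

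\section{Appendix: Preliminaries}

\subsection{Rademacher Averages}

Let $\gamma_i$ be independent random signs. For independent bounded random blocks $X_i$ and a bounded set $V\subset\RR^{nb}$, the symmetrization inequality~\cite{blm} states that
\begin{equation}\label{eq:sym}
\E\sup_{\bv\in V}\Big|\sum_i\ip{v_i}{X_i-\E X_i}\Big|\le2\,\E\sup_{\bv\in V}\Big|\sum_i\gamma_i\ip{v_i}{X_i}\Big| .
\end{equation}
For a finite set $W\subset\RR^n$, Massart's lemma~\cite{blm} states that
\begin{equation}\label{eq:massart}
\E\max_{\bm{a}\in W}\Big|\sum_i\gamma_ia_i\Big|\le\sqrt{2\ln(2|W|)}\,\max_{\bm{a}\in W}\norm{\bm{a}}_2 .
\end{equation}

\subsection{Sobolev Inequalities}

Let $H^s$ be the $L^2$ Sobolev space. Cauchy--Schwarz with the weight $(1+|x|^2)^{b/2}$ and Plancherel's theorem give
\begin{equation}\label{eq:sobolev}
\norm{v}_1\le C\norm{\widehat v}_{H^b(\RR^b)} .
\end{equation}
On the annulus $U$, the interpolation inequality of~\cite[Theorem 5.2]{adams} gives
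\begin{equation}\label{eq:interp}
\norm{D}_{H^{b+1}(U)}\le C\norm{D}_{L^2(U)}^{3/4}\norm{D}_{H^{4b+4}(U)}^{1/4}.
\end{equation}

\subsection{Change of Measure and Clipping}

For probability laws $P$ and $P'$, Cauchy--Schwarz gives
\begin{align}
|\E_{P'}G-\E_PG|&\le\chi^2(P'\|P)^{1/2}\,(\E_PG^2)^{1/2},\label{eq:chi}\\
|\E_{P'}G-\E_PG|&\le\norm{P'-P}_1^{1/2}\,(\E_PG^2+\E_{P'}G^2)^{1/2}.\label{eq:tv}
\end{align}
For $v,x\in\RR^b$ we have
\begin{equation}\label{eq:clip}
|\rho_B(v)-x|^2\le|v-x|^2+(|x|-B)_+^2 .
\end{equation}
Indeed, if $s=|v|-B>0$, expanding the square gives $|v-x|^2\ge|\rho_B(v)-x|^2-2s(|x|-B)+s^2$.

\section{Appendix: Proof of Theorem~\ref{thm:geb}}

The proof has four steps. In \textbf{Step (1)} we condition on the probed signal and split GE into a fluctuation and a bias. \textbf{Step (2)} bounds the fluctuation by a Rademacher average. \textbf{Step (3)} bounds the bias using Section~\ref{sec:stein}, and \textbf{Step (4)} bounds the error of the fitted law.

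\begin{proof}[Proof of Theorem~\ref{thm:geb}]
Let $\delta=r/n$. By Proposition~\ref{prop:kernel} and (\ref{eq:mu}), $|w_q/\mu|\le\Lambda=C\ell^{b+3}$ on the support of $\mu$. Hence
\begin{equation}\label{eq:label}
\E\norm{\widetilde{\bc}}_2^2\le n\Lambda^2/\delta=n^2\Lambda^2/r .
\end{equation}

\textbf{Step (1).} Let $\mathcal{F}$ be the $\sigma$-algebra generated by $(\bc^+,\bnu,\overline{\bc})$. Since $\by^+=A\bc^++\bnu$, the set $V=\{f_B(\by^+):f\in\cH\}$ is determined by $\mathcal{F}$. The triples $(c_i,s_i,\zeta_i)$ are independent of each other and of $(\bnu,\overline{\bc})$, and $c_i^+$ is a function of the $i$th triple. So the triples remain independent given $\mathcal{F}$. The labels are therefore conditionally independent, and $\beta_i=\E[\widetilde c_i\mid\mathcal{F}]$ equals $\beta(c_i^+)$ for a function $\beta$ that depends on $\overline{\bc}$ only through $q$. By (\ref{eq:ge}),
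\begin{equation}\label{eq:split}
\textnormal{GE}\le\frac2n\sup_{\bv\in V}|\ip{\bv}{\widetilde{\bc}-\bm{\beta}}|+\frac{2B}n\sum_{i=1}^n|\beta_i-c_i| .
\end{equation}

\textbf{Step (2).} Take a minimal cover of $\{f(\by^+):f\in\cH\}$ by $N$ unit balls, and apply $\rho_B$ to every block of every center. As $\rho_B$ is $1$-Lipschitz, this gives a cover of $V$ whose centers have blocks of norm at most $B$. Replacing $\bv$ by a center within distance $1$ changes $\sum_i\gamma_i\ip{v_i}{\widetilde c_i}$ by at most $\norm{\widetilde{\bc}}_2$. Apply (\ref{eq:sym}) given $\mathcal{F}$, then (\ref{eq:massart}), and then Cauchy--Schwarz with (\ref{eq:label}):
\[
\E\sup_{\bv\in V}|\ip{\bv}{\widetilde{\bc}-\bm{\beta}}|
\le2\,\E\Big[\norm{\widetilde{\bc}}_2\big(1+B\sqrt{2\ln(2N)}\big)\Big]
\le CB\Lambda\,n\sqrt{k/r}.
\]

\textbf{Step (3).} In this step we condition on $\overline{\bc}$. The law of $c_i^+$ is $p^+=(1-\delta)p+\delta\,p*\mu$. Let $w^\circ=w_q\mathbf{1}\{1/R\le|x|\le R\}$. For every bounded measurable $F$,
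\[
\E[\widetilde c_iF(c_i^+)]=\E\Big[\frac{w_q(\zeta_i)}{\mu(\zeta_i)}F(c_i+\zeta_i)\Big]=\int F(x)\,(w^\circ*p)(x)\,dx .
\]
Thus $\beta p^+=w^\circ*p$ as measures, and
\[
\E|\beta_i-c_i^+|=\norm{w^\circ*p-xp^+}_1
\le\norm{w^\circ-w_q}_1+\norm{w_q*p-xp}_1+\delta\,(2\E|c_i|+\E|\zeta_i|).
\]
Proposition~\ref{prop:kernel} gives $\norm{w^\circ-w_q}_1\le C\Lambda/R$. Also $\E|c_i|\le1$, $\E|\zeta_i|\le C\ell$, and $\E|c_i^+-c_i|=\delta\,\E|\zeta_i|$. With Proposition~\ref{prop:stable},
\[
\E|\beta_i-c_i|\le C\Lambda\big(1/R+\delta+\eta(p,q)^{2/3}\big).
\]

\textbf{Step (4).} The empirical characteristic function has variance $(1-\varphi_p^2)/n\le\min(1,|t|^2)/n$. Hence
\[
\E\,\eta(\overline p,p)^2\le\frac1n\int\min(1,|t|^2)\,|t|^{-b-1}dt\le\frac Cn .
\]
Since $p\in\cG$, the choice of $q$ gives $\eta(p,q)\le2\eta(\overline p,p)+n^{-1/2}$. By Jensen's inequality, $\E\,\eta(p,q)^{2/3}\le Cn^{-1/3}$. Finally, $n^{-1/3}\le r^{-1/2}+r/n$ for every $r$, and $k\ge1$. Inserting Steps (2) and (3) into (\ref{eq:split}) completes the proof.
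\end{proof}

\section{Appendix: Proof of Theorem~\ref{thm:oracle}}

For $\bx\in\RR^{nb}$, define
\[
G_f(\bx,\bnu)=\tfrac1n\norm{f_B(A\bx+\bnu)}_2^2-\tfrac2n\ip{f_B(A\bx+\bnu)}{\bx}.
\]
Then $|G_f|\le B^2+\frac{2B}n\sum_i|x_i|$. If the blocks of $\bx$ have any law in $\cG$, it follows that
\begin{equation}\label{eq:G}
\E\sup_fG_f(\bx,\bnu)^2\le9B^4 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
By (\ref{eq:ge}) and the choice of $\widehat f$,
\[
\cE(\widehat{\bc})\le\inf_f\cE(f_B(\by^+))+2\,\textnormal{GE}+1/n .
\]
By (\ref{eq:clip}), $\E\inf_f\cE(f_B(\by))\le\cL^*(\cH)+\E(|c_1|-B)_+^2$. In view of Theorem~\ref{thm:geb} and $1/n\le\varepsilon$, it remains to prove
\begin{equation}\label{eq:cost}
\E\inf_f\cE(f_B(\by^+))-\E\inf_f\cE(f_B(\by))\le C(\varepsilon+\Delta).
\end{equation}

For case 1, let $G=\inf_fG_f$. Then
\begin{align*}
\inf_f\cE(f_B(\by))&=\tfrac1n\norm{\bc}_2^2+G(\bc,\bnu),\\
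\inf_f\cE(f_B(\by^+))&\le\tfrac1n\norm{\bc}_2^2+G(\bc^+,\bnu)+\tfrac{2B}n\textstyle\sum_i|\xi_i| .
\end{align*}
The last term has mean at most $CB\ell r/n\le C\varepsilon$. The noise is independent of $\bc$ and $\bc^+$, and $\chi^2(p^+\|p)=(r\chi/n)^2$. So the chi-square divergence of the law of $(\bc^+,\bnu)$ from that of $(\bc,\bnu)$ is
\[
\big(1+r^2\chi^2/n^2\big)^n-1\le2r^2\chi^2/n ,
\]
where we used $r\chi\le\sqrt n$. Now (\ref{eq:chi}) and (\ref{eq:G}) give (\ref{eq:cost}).

For case 2, every $f\in\cH$ satisfies
\[
|\cE(f_B(\by^+))-\cE(f_B(\by))|\le\tfrac{2\tau}n\norm{\bxi}_2\big(B\sqrt n+\norm{\bc}_2\big).
\]
Since $\E\norm{\bxi}_2^2\le CrR$ and $\E\norm{\bc}_2^2\le n$, Cauchy--Schwarz gives (\ref{eq:cost}).
\end{proof}

\section{Appendix: Proof of Theorem~\ref{thm:anysize}}

We first need a list of priors that is fine enough to approximate the law of an entire signal, and short enough for Corollary~\ref{cor:threshold}. We build it by moment matching, as in~\cite{ghosal}.

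\begin{lemma}\label{lem:net}
Let $T=n^{0.35}$. There is a set $\mathcal{Q}\subset\cG$ with $\ln|\mathcal{Q}|\le Cn^{2/5}$ such that every $p\in\cG$ satisfies
\[
\min_{p'\in\mathcal{Q}}\norm{p-p'}_1\le2\,\PP\big(\Sigma\ne0,\ |\ln\norm{\Sigma}_2|>T\big)+Cn^{-2}.
\]
\end{lemma}
\begin{proof}
Replacing $\Sigma$ by $0$ on the displayed event keeps the law in $\cG$ and accounts for the first term. Let $\cG_T$ be the set of laws so obtained. It suffices to cover $\cG_T$.

Let $d=b(b+1)/2$ and $h=n^{-1/(25d)}$. Partition $\mathcal{K}_0=\{\Sigma\in\mathcal{K}:1\le\norm{\Sigma}_2<2\}$ into at most $Ch^{-d}$ cells of diameter at most $h$. Dyadic dilates of these cells cover all nonzero covariances that occur in $\cG_T$, and at most $CTh^{-d}=Cn^{0.39}$ dilated cells are needed.

The map $\Sigma\mapsto\phi_\Sigma$ is smooth from the positive definite matrices into $L^1$, and all matrices in the convex hull of $\mathcal{K}_0$ have spectrum in $[1/\kappa,2]$. By Taylor's theorem, on each cell of $\mathcal{K}_0$ this map is within $Ch^{50d}=Cn^{-2}$ of a polynomial in $\Sigma$ of degree less than $50d$ with coefficients in $L^1$. The same holds on the dilated cells, since $L^1$ distances between densities are invariant under a common dilation.

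By Carath\'eodory's theorem, the mixing measure on a cell can be replaced by one with at most $C$ atoms in that cell and the same moments of degree less than $50d$, including the mass. Doing this on every cell changes the mixture by at most $Cn^{-2}$. Next, round the atoms to relative precision $n^{-3}$ and all weights, including the weight at $0$, to multiples of $n^{-3}$. This costs another $Cn^{-2}$ and leaves at most $\exp(Cn^{0.39}\ln n)$ possible measures. Balls of radius $Cn^{-2}$ around them cover $\cG_T$. Take one member of $\cG_T$ from each ball that meets it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anysize}]
Take $k=Cn^{2/5}\ge1+\ln|\mathcal{Q}|$ and the tuning of Corollary~\ref{cor:threshold}. Then $B\to\infty$ and $B^2=\mathcal{O}(\ln^{1/3}n)$. For $p'\in\cG$, let $\mathcal{J}_{p'}(f)=\E\,G_f(\bx,\bnu)$, where $\bx$ has i.i.d.\ blocks of law $p'$ and is independent of $\bnu$. Up to a constant, this is the loss of $f_B$ on synthetic data from $p'$. For each $p'\in\mathcal{Q}$, let $f^{p'}\in\cH$ minimize $\mathcal{J}_{p'}$ to within $1/n$, and put $\cH'=\{f^{p'}:p'\in\mathcal{Q}\}$.

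By Lemma~\ref{lem:net} and Markov's inequality, some $p'\in\mathcal{Q}$ satisfies
\[
\norm{p^{\otimes n}-p'^{\otimes n}}_1\le n\norm{p-p'}_1\le C_p\,n^{-1/20}.
\]
By (\ref{eq:tv}) and (\ref{eq:G}), $\sup_f|\mathcal{J}_p(f)-\mathcal{J}_{p'}(f)|\le C_pB^2n^{-1/40}\to0$. Since $\cL(f_B)=\E|c_1|^2+\mathcal{J}_p(f)$, inequality (\ref{eq:clip}) gives
\[
\cL(f^{p'}_B)\le\inf_{f\in\cH}\cL(f_B)+o(1)\le\inf_{f\in\cH}\cL(f)+o(1).
\]
Running Algorithm~\ref{alg} on $\cH'$ is the same as running it on $\cH'_B=\{f_B:f\in\cH'\}$. Apply Corollary~\ref{cor:threshold} to $\cH'_B$ and use $\cL^*(\cH'_B)\le\cL(f^{p'}_B)$.
\end{proof}

\section{Appendix: Proof of Theorem~\ref{thm:lower}}

In part 1 the noise is a codeword of a random code at channel capacity, and the signal plays the role of channel noise. The argument combines the $\sqrt n$ fluctuations of the information density~\cite{ppv} with the converse of Verd\'u and Han~\cite{verdu}.

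\begin{proof}[Proof of part 1]
Let $M=\lceil2^{n/2}\rceil$, draw $\bx_1,\ldots,\bx_M$ independently from $\mathcal{N}(0,I)$, and let $\bnu=\bx_{j^*}$ for a uniform index $j^*$. Put
\[
\imath_j=\ln\frac{\phi_I(\by-\bx_j)}{M\,\phi_{2I}(\by)} .
\]
We first average over the codebook. Then $\imath_{j^*}+\ln M$ is a sum of $n$ i.i.d.\ nonconstant variables with mean $\frac12\ln2$ and finite variance. By the central limit theorem, the event $F=\{-a\sqrt n/3\le\imath_{j^*}\le-\ln n\}$ has probability tending to some $\gamma>0$.

For $j\ne j^*$, the codeword $\bx_j$ is independent of $\by$, so $\E e^{\imath_j}=1/M$. The expected number of such $j$ with $\imath_j\ge-a\sqrt n/3$ is thus at most $e^{a\sqrt n/3}$. Let $M'=\lfloor e^{2a\sqrt n/3}\rfloor$, and let $F'$ be the part of $F$ on which $\imath_{j^*}$ is among the $M'$ largest values. By Markov's inequality, $\PP(F')\to\gamma$.

A Chernoff bound gives $\PP(\norm{\bx_1-\bx_2}_2\le2\sqrt n/5)\le(2e/25)^{n/2}$, and $M^2(2e/25)^{n/2}\to0$. For large $n$ we can therefore fix a codebook whose pairwise distances exceed $2\sqrt n/5$ and for which $\PP(F')\ge\gamma/2$.

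Let $g$ be the posterior mean, which minimizes $\cL$, and let $\widehat\jmath$ index the codeword nearest to $\by-g(\by)$. If $\widehat\jmath\ne j^*$, then $\cE(g(\by))\ge1/25$. Moreover,
\[
\PP(\widehat\jmath=j^*,F)\le\frac1M\sum_j\int_{\{\widehat\jmath=j,\ \imath_j\le-\ln n\}}\phi_I(\by-\bx_j)\,d\by
\le\frac1n\int\phi_{2I}=\frac1n .
\]
Let $\cH$ consist of $g$ and the maps $\by\mapsto\by-\bx_{(l)}$ for $l\le M'$, where $\bx_{(l)}$ is the codeword with the $l$th largest $\imath_j$. Then $\ln|\cH|\le a\sqrt n$ for large $n$. The oracle is never worse than $g$ and has zero error on $F'$. Hence $\cL(g)-\cL^*(\cH)\ge(\gamma/2-1/n)/25$.
\end{proof}

\begin{proof}[Proof of part 2]
Let $\omega=2\pi/t_0$ and let $\sigma$ be a random sign. Given $\sigma$, let $\theta_i$ be i.i.d.\ with density $(1+\sigma\cos t_0\theta)/\omega$ on $[0,\omega)$. Put $\nu_i=\theta_i+\omega v_i$, with independent $v_i$ uniform on $\{1,\ldots,T\}$, and let $\by'=\by\bmod\omega$. Given $\sigma$, the pairs $(c_i,y_i')$ are i.i.d.\ with law
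\[
\big(1+\sigma\cos t_0(y'-c)\big)\,p(dc)\,dy'/\omega .
\]
Since $p$ is symmetric and $\varphi_p(t_0)=0$, the vector $\by'$ is uniform and independent of $\sigma$, and
\[
\E[c_i\mid\by',\sigma]=-\sigma\,\varphi_p'(t_0)\sin(t_0y_i).
\]
Let $\cH$ consist of these two maps, one for each sign. Then $\cL^*(\cH)\le\E c_1^2-\varphi_p'(t_0)^2/2$.

Averaging over $\sigma$ gives $\E[\bc\mid\by']=0$. As $T\to\infty$, the total variation distance between the laws of $(\bc,\by)$ and $(\bc,\by'+\omega\bv)$ tends to $0$, because they differ by an integer shift of $\bv$ that is independent of $\bv$ and $T$. Under the second law, the conditional mean of $\bc$ is $0$. By (\ref{eq:tv}),
\[
\E\big|\E[c_i\mid\by]\big|=\sup_{|F|\le1}\E[c_iF(\by)]\to0 .
\]
The squares $\E[c_i\mid\by]^2\le\E[c_i^2\mid\by]$ are uniformly integrable, so their means also tend to $0$. Thus $\inf_g\cL(g)\to\E c_1^2$, and a large $T$ gives the claim.
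\end{proof}

\begin{proof}[Proof of part 3]
Let $A$ add the two entries of each block. Consider the centered Gaussian laws with covariances $\textnormal{Diag}(\frac34,\frac14)$ and $\textnormal{Diag}(\frac14,\frac34)$. Under both, $\by\sim\mathcal{N}(0,I)$. Let $\cH=\{f^1,f^2\}$ be the two posterior means, whose blocks are $(\frac34,\frac14)y_i$ and $(\frac14,\frac34)y_i$. Under law $j$, the excess loss of $g$ is $\frac1n\E\norm{g-f^j}_2^2$. The two excess losses sum to at least $\frac1{2n}\E\norm{f^1-f^2}_2^2=\frac14$.
\end{proof}

\begin{proof}[Proof of part 4]
Let $b=1$ and $p_\pm=\mathcal{N}(0,v_\pm)$, with $v_+=1$ and $v_-=1-(N_sn)^{-1/2}$. Put $F=\{\norm{\by}_2^2>n(v_++v_-)/2\}$, $f^+(\by)=\by\mathbf{1}_F$, and $f^-(\by)=\by\mathbf{1}_{F^c}$. Let $\Phi$ be the standard normal distribution function. Under $p_\pm$ we have $\frac1n\norm{\by}_2^2\to1$ in $L^1$, so the central limit theorem gives
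\[
\cL(f^\mp)-\cL(f^\pm)\to2\Phi\big((8N_s)^{-1/2}\big)-1>\frac1{4\sqrt{N_s}} .
\]
The Kullback--Leibler divergence between the two laws of the training set tends to $1/4$. By Pinsker's inequality, their probabilities of any event differ by less than $1/2$ for large $n$. Any rule therefore chooses the worse hypothesis with probability at least $1/4$ under one of the laws, and we may take $c_0=1/16$.
\end{proof}

\end{document}
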